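# Learning the entire DAG of a random categorical Bayesian network from pairwise moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regression on encoded categorical variables sees a Bayesian network only through its pairwise moments. We ask what these moments reveal when the conditional probability tables are random. Suppose that each of $n$ variables has $m$ categories and at most $d$ parents. The table rows are arbitrary, subject to two mild bounds, but the entries of each row appear in random order. For fixed $d$ and $m\ge C\log n$, we show that the norms of the first and second moments determine the DAG with high probability, including the direction of every edge. The resulting algorithm is quadratic in $n$ and uses $O(m^d\sqrt{\log n})$ samples. More generally, moments of order $k\le d+1$ recover the DAG from $N=O(m^{d+1-k/2}\sqrt{\log n})$ samples in time $O(n^kN)$. For $k=d+1$ this sample size is optimal among all estimators. For every $k$ it matches a lower bound for tests of coordinate degree $k$.

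## 1 Introduction

**Motivation.** Barik and Honorio [1] encode each categorical variable as a vector and regress it on the others with a block penalty, aiming to recover the skeleton. Their estimator depends only on the matrices $\mathbb E[\mathcal E(X_i)\mathcal E(X_j)^\top]$, where $\mathcal E$ is the encoder. Their analysis imposes conditions on these matrices, while their synthetic experiments draw the table entries at random. This suggests a question.

> What do the pairwise moments of a network with random tables look like, and how much of the graph do they determine?

When the number $m$ of categories is large, the moments count parents. If node $r$ has $d_r$ parents, the squared norm of its encoded mean is of order $m^{-d_r}$. Pairing $r$ with a parent raises this by a factor of order $m$. Pairing it with any other non-descendant gains at most a constant factor. These facts suffice to reconstruct the whole DAG.

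**Related work.** Pairwise statistics recover trees [2] and undirected models with singleton separators [3]. For general DAGs, the standard analyses use marginals on $d+1$ or more variables [4]. Conditional independence tests of order at most one identify a class that can be much coarser than the Markov equivalence class [5]. Learning the distribution takes about as many samples as the tables have entries [6]. General lower bounds for structure learning appear in [7].

Orienting every edge requires an assumption on the tables. Gao and Aragam [8] assume relations among the conditional entropies of the nodes, such as equality. The closest earlier result is that of Compton, Greenewald, Katz and Kocaoglu [9], who identify a categorical DAG with random mechanisms as $m\to\infty$. They require $n=O(1)$ and noise of entropy $o(\log\log m)$, and they use the exact joint distribution with conditional independence tests. We treat the complementary regime of noisy tables. We allow $n$ to be exponential in $m$, need only pairwise marginals, and obtain tight sample bounds.

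Several of our ideas have precedents for two variables. The trace method of Janzing, Hoyer and Schölkopf [10] uses the concentration of a quadratic form in a random linear mechanism. Figueiredo and Oliveira [11] study tables whose rows are permutations of one another. Schwabe et al. [12] discuss how the marginals of a simulated categorical pair can betray its direction. Our estimates follow collision-based uniformity testing [13], for which square-root dependence on the domain size and on the log-confidence is known [14, 15].

**Worst-case tables hide the graph.** Let $X_1,X_2$ be independent and uniform, and let $X_3$ be their sum modulo $m$ plus independent noise. The pairwise marginals are those of the empty graph. Some typicality assumption is therefore necessary.

**Contributions.**

1. For every DAG of bounded in-degree and random tables on $m\ge C\log n$ categories, we recover all edges and directions from pairwise moments. We assume no faithfulness, incoherence, entropy condition or bound on the out-degree.
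2. We give a tradeoff between samples and time, with matching lower bounds. In particular, the sample complexity is $\Theta(m^{(d+1)/2}\sqrt{\log n})$, although one table has $m^{d+1}$ entries.
3. We show that the block regression finds the skeleton when all non-roots have the same in-degree $d\ge2$, and that it can fail at every penalty level otherwise.

## 2 Preliminaries

Let $G$ be a DAG on $[n]=\{1,\dots,n\}$, with $n\ge2$. Node $r$ has parent set $\pi_r$ of size $d_r\le d$, where $d\ge1$. The non-descendants of $r$ exclude $r$ itself. A set is *ancestral* if it contains the parents of all its members. Each variable takes values in $[m]$, and we write the rows of the tables as
$$\mathbb P(X_r=x\mid X_{\pi_r}=y)=\frac{1+g_{r,y}(x)}{m},\qquad \sum_x g_{r,y}(x)=0 .$$
A root has a single row.

We use an orthogonal contrast encoder $\mathcal E:[m]\to\mathbb R^{m-1}$, meaning that
$$\langle\mathcal E(x),\mathcal E(x')\rangle=m\mathbf 1\{x=x'\}-1 .$$
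Then $\sum_x\mathcal E(x)=0$ and $\frac1m\sum_x\mathcal E(x)\mathcal E(x)^\top=I$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices, and $\|\cdot\|_{\rm op}$ is the operator norm. In the proofs, $C$ denotes an absolute constant whose value may change.

## 3 Problem Description

The tables are drawn once. We then observe an $N\times n$ matrix of i.i.d. samples and must output $G$. The learner knows $d$ and the constants $K\ge2$ and $0<\kappa\le1$ below.

### 3.1 Our Main Assumptions

**Assumption 1 (Shuffled rows).** Each row is obtained from a fixed probability vector by a uniformly random permutation of its entries. The permutations are independent across all rows of all tables.

**Assumption 2 (Neither spiked nor uniform).** Every row satisfies $\max_x(1+g_{r,y}(x))\le K$ and $\|g_{r,y}\|^2\ge\kappa m$.

The fixed vectors are unknown. They may differ from row to row and may be chosen by an adversary who knows $G$. Normalized uniform weights on $[0.1,0.9]$, the range used in [1], satisfy the assumptions with high probability. So do flat Dirichlet rows, with logarithmic $K$ (Appendix A).

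Revealing the variables in topological order shows that Assumption 2 implies
$$\mathbb P(X_S=x)\le (K/m)^{|S|}\qquad\text{for all }S\subseteq[n]\text{ and }x\in[m]^S. \tag{1}$$

## 4 Modeling

### 4.1 Moment Norms

For $S\subseteq[n]$, define
$$\phi_S(x)=\bigotimes_{i\in S}\mathcal E(x_i),\qquad T(S)=\|\mathbb E\,\phi_S(X)\|^2,\qquad T(\emptyset)=1 .$$
Thus $T(\{i,j\})$ is the squared norm of one block of the Hessian in [1]. If $X'$ is an independent sample from the same network, then $T(S)=\mathbb E\prod_{i\in S}(m\mathbf 1\{X_i=X_i'\}-1)$. The collision probability $\mathrm{Col}(S)=\sum_x\mathbb P(X_S=x)^2$ therefore satisfies
$$\sum_{S'\subseteq S}T(S')=m^{|S|}\,\mathrm{Col}(S)\in[1,K^{|S|}]. \tag{2}$$

### 4.2 Our Algorithm

Fix $k\in\{2,\dots,d+1\}$ and put $D=d+1-k$. The input consists of estimates $\hat T(S)$ for $1\le|S|\le k$. Define the *level* of $S$ by
$$\ell(S)=\min\{t\in\{0,\dots,D\}:\hat T(S)\ge\tfrac\kappa8m^{-t}\},$$
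with $\ell(S)=\infty$ if there is no such $t$. Start with $U=\emptyset$ and repeat the following steps.

1. For each $r\notin U$, compute
$$\hat d_r=\min\{\,|R|+\ell(R\cup\{r\}) : R\subseteq U,\ |R|\le k-1\,\},$$
and let $\hat\pi_r$ be the union of all minimizing sets $R$.
2. If some $r\notin U$ has $|\hat\pi_r|=\hat d_r$, output $\hat\pi_r$ as its parent set and add $r$ to $U$. Otherwise stop.

This is Kahn's topological sort [16], run on a graph whose edges are discovered along the way. The moments tell us how many parents a node has, so we can recognize when all of them have been placed.

## 5 Main Result

Let $0<\delta\le1/2$, $L=\log(n/\delta)$ and $\Gamma=(K^d/\kappa)^{c}$, where $c$ is a sufficiently large absolute constant.

### 5.1 Technical Lemmas

The first lemma says that each parent missing from a moment costs a factor of $m$.

**Lemma 1.** *Suppose that Assumptions 1 and 2 hold and $m\ge2d$. Let $R$ be a set of at most $d$ non-descendants of $r$. With probability at least $1-2\exp(-\kappa^2m/(64K^4))$,*
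$$T(R\cup\{r\})\le K^{2d+1}m^{-|\pi_r\setminus R|},$$
*and, if $R\subseteq\pi_r$, also*
$$T(R\cup\{r\})\ge\tfrac\kappa4\,m^{-|\pi_r\setminus R|}.$$

The proof is in Appendix C. The second lemma says that the norms can be estimated at the precision the algorithm needs.

**Lemma 2.** *Suppose that a distribution satisfies (1), that $m\ge\Gamma L$, and that $N\ge\Gamma m^{d+1-k/2}\sqrt L$. In time $O(kn^kN)$ one can compute estimates $\hat T(S)$, each a function of the columns in $S$, such that with probability at least $1-\delta/2$,*
$$|\hat T(S)-T(S)|\le\tfrac14T(S)+\tfrac\kappa{16}m^{-D}\qquad\text{for all }1\le|S|\le k. \tag{3}$$

The proof is in Appendix D.

### 5.2 Statement of Main Theorem

**Theorem 1.** *Let $G$ be any DAG with in-degree at most $d$, and let $2\le k\le d+1$. Suppose that Assumptions 1 and 2 hold and $m\ge\Gamma\log(n/\delta)$. The following hold with probability at least $1-\delta$ over the permutations and the samples.*

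1. *The order-2 algorithm, given the exact values $T(\{i\})$ and $T(\{i,j\})$, returns $G$.*
2. *The order-$k$ algorithm returns $G$ in time $O(kn^kN)$, provided that*
$$N\ge\Gamma\,m^{\,d+1-k/2}\sqrt{\log(n/\delta)} .$$
3. *If some of the $n$ nodes are hidden, both procedures return exactly the subgraph induced by the observed nodes that have no hidden ancestor.*

The proof is in Appendix E. By the third statement, the algorithm places every observed node if and only if no observed node has a hidden parent.

### 5.3 Illustrative Example

Take the graph $1\to2\to4\leftarrow3$ from [1], with $d=k=2$ and hence $D=1$. Lemma 1 gives the following orders of magnitude.

| $S$ | $\{1\},\{3\},\{1,2\}$ | $\{2\},\{2,4\},\{3,4\}$ | $\{2,3\}$ | $\{4\},\{1,4\}$ |
|---|---|---|---|---|
| $T(S)$ | $\Theta(1)$ | $\Theta(m^{-1})$ | $O(m^{-1})$ | $O(m^{-2})$ |

Nodes 1 and 3 have $\hat d_r=0$, so we place them first. Node 4 then has $\hat d_4=2$ and $\hat\pi_4=\{3\}$, and must wait. Node 2 has $\hat d_2=1$ and $\hat\pi_2=\{1\}$, and is placed. Now $\hat\pi_4=\{2,3\}$, and node 4 is placed. The edge $1\to2$ is oriented correctly, although reversing it gives a Markov equivalent DAG.

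### 5.4 Sample and Time Complexity

For fixed $d,K,\kappa,\delta$, pairwise moments use $O(m^d\sqrt{\log n})$ samples. Each further order saves a factor $\sqrt m$ in samples and multiplies the number of statistics by about $n$. We now show that these rates are tight.

Let nodes $1,\dots,n-1$ be roots, whose distributions are revealed to the learner. Let node $n$ have a uniformly random parent set $B$ of size $d$. Fix any rows satisfying Assumption 2, and shuffle those of node $n$. Write $P$ for the law of the data matrix, averaged over $B$ and the permutations. Write $Q$ for the law obtained by replacing column $n$ with independent uniform noise. A statistic has *coordinate degree* at most $k$ if it is a sum of arbitrary functions of at most $k$ columns each [17, 18].

**Theorem 2.** *Let $n\ge d^2+2$, $m\ge\log n$ and $2\le k\le d+1$. Suppose that*
$$N\le K^{-d-2}\,m^{\,d+1-k/2}\sqrt{\log n}.$$

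1. *If $k=d+1$, every estimator finds $B$ with probability at most $n^{1/8}/\sqrt{n-1}$.*
2. *Every statistic $F$ of coordinate degree at most $k$ satisfies*
$$(\mathbb E_PF-\mathbb E_QF)^2\le\Big(\frac{\log n}{2m}+\frac{2d^2n^{1/4}}{n-1}\Big)\mathrm{Var}_QF .$$

The proof is in Appendix F. The first statement shows that, in the regime of Theorem 1, the sample complexity is $\Theta(m^{(d+1)/2}\sqrt{\log n})$.

The second statement shows that, below the rate of our order-$k$ algorithm, statistics of coordinate degree $k$ do not even separate a node with $d$ parents from noise. Above that rate they do. Indeed, let $F$ count the $k$-sets of finite level that contain $n$. Lemmas 1 and 2 with $\delta=n^{-3k}$ give $\mathbb E_QF^2\le n^{-k}$ and $P(F\ge1)\ge1-\delta$. Like other low-degree bounds, this is evidence about running time rather than a lower bound for all algorithms.

The alphabet must also grow with $n$ if every edge is to be oriented, already for the most common prior.

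**Proposition 1.** *Let $G$ be a known perfect matching with uniformly random orientation, and let all rows be independent flat Dirichlet vectors. Given the exact joint distribution, any rule recovers $G$ with probability at most $\exp(-nm^{-2m}/4)$.*

The proof is in Appendix G. For this prior, $m=\Omega(\log n/\log\log n)$ is therefore necessary, while a power of $\log n$ suffices for fixed $d$.

## 6 Consequences for Block-Regularized Regression

Consider the population version of the estimator of [1], with our encoder and an added intercept:
$$\min_{b,W}\ \tfrac12\,\mathbb E\Big\|\mathcal E(X_r)-b-\sum_{i\ne r}W_i^\top\mathcal E(X_i)\Big\|^2+\lambda\sum_{i\neq r}\|W_i\| . \tag{4}$$
It *selects* node $i$ if $W_i\neq0$.

**Proposition 2.** *Fix $G$, $K$ and $\kappa$. Suppose that Assumptions 1 and 2 hold and that all table entries are at least $1/(Km)$. The following hold with probability tending to one as $m\to\infty$.*

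1. *If every non-root has exactly $d\ge2$ parents, then (4) with $\lambda=m^{1/4-d/2}$ selects exactly the parents and children of each node.*
2. *Let $G$ have ten nodes, with $\pi_4=\pi_5=\{1,2,3\}$, $\pi_{10}=\{4,6,7,8,9\}$ and no other edges. At node 4, every $\lambda\ge0$ that selects the child 10 also selects the non-neighbor 5.*

The proof is in Appendix H. In the second case the pairwise moments still determine $G$, by Theorem 1. The regression fails because it applies one threshold to edges whose strengths are different powers of $m$.

## 7 Concluding Remarks

Random tables on a large alphabet record the graph in the sizes of their low-order moments. This gives a fast algorithm, and it is also a caution about benchmarks. Marginal variances can reveal the causal order in simulated continuous models [19]. In simulated categorical models, one- and two-variable collision rates can reveal the entire DAG.

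Our constant $\Gamma$ is exponential in $d$ and has not been optimized, so the guarantees do not cover small alphabets such as the four categories used in [1]. Partial recovery for fixed $m$ and growing $n$ is left open.

## Appendix A. On Assumptions 1 and 2

Suppose that each row is $w/\sum_xw_x$, with all weights i.i.d. Conditionally on the multiset of entries of each row, Assumption 1 holds by exchangeability. Assumption 2 depends only on these multisets. There are at most $nm^d$ rows.

For uniform weights on $[0.1,0.9]$, we have $\mathbb Ew=1/2$ and $\mathrm{Var}(w)/(\mathbb Ew)^2=16/75$. By Hoeffding's inequality, a row satisfies Assumption 2 with $K=2$ and $\kappa=1/5$, except with probability $e^{-\Omega(m)}$.

Flat Dirichlet rows correspond to standard exponential weights. Except with probability $e^{-\Omega(m)}$, the average weight in a row is at least $1/2$ and at least $m/10$ weights are below $1/4$. This gives $\kappa=1/40$. With probability at least $1-\delta$, all weights in the network are at most $\log(nm^{d+1}/\delta)$, which gives $K=2\log(nm^{d+1}/\delta)$. For fixed $d$, Theorem 1 thus applies once $m$ exceeds a suitable power of $L$.

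## Appendix B. A Bilinear Inequality

This appendix and the decoupling step in the next adapt the proof of the Hanson–Wright inequality in [20].

**Lemma 3.** *Let $(g_y)$ and $(g'_{y'})$ be mutually independent shuffled rows satisfying Assumption 2. If $K^2\|M\|_{\rm op}\le1$, then*
$$\mathbb E\exp\Big(\sum_{y,y'}M_{yy'}\langle g_y,g'_{y'}\rangle\Big)\le\exp\big(mK^4\|M\|^2/4\big).$$

*Proof.* The coordinates of a uniformly permuted vector $g$ are negatively associated [21]. In particular, $\mathbb E\prod_xf_x(g(x))\le\prod_x\mathbb Ef_x(g(x))$ for nonnegative functions that are all nondecreasing or all nonincreasing. Each $g(x)$ has mean zero and lies in $[-1,K-1]$. Hoeffding's lemma therefore gives $\mathbb Ee^{\langle w,g\rangle}\le e^{K^2\|w\|^2/8}$ when the entries of $w$ share a sign. Splitting a general $w$ into positive and negative parts and applying Cauchy–Schwarz gives
$$\mathbb Ee^{\langle w,g\rangle}\le e^{\sigma^2\|w\|^2/2},\qquad\sigma^2=K^2/2 .$$
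By independence, the concatenations $\mathbf g=(g_y)$ and $\mathbf g'=(g'_{y'})$ satisfy the same bound.

Let $\tilde M=M\otimes I_m$, let $s_j$ be the singular values of $M$, and let $\xi$ be an independent standard Gaussian vector. Then
$$\mathbb Ee^{\mathbf g^\top\tilde M\mathbf g'}\le\mathbb Ee^{\sigma^2\|\tilde M\mathbf g'\|^2/2}=\mathbb Ee^{\sigma\xi^\top\tilde M\mathbf g'}\le\mathbb Ee^{\sigma^4\|\tilde M^\top\xi\|^2/2}=\prod_j(1-\sigma^4s_j^2)^{-m/2}.$$
Finally, $\sigma^4s_j^2\le1/4$, and $(1-t)^{-1/2}\le e^t$ on $[0,1/4]$. ∎

## Appendix C. Proof of Lemma 1

Condition on all tables except that of $r$. This fixes the joint law of the non-descendants of $r$. Write $\pi=\pi_r$ and $g_y=g_{r,y}$, and set
$$w_y=\frac1m\sum_xg_y(x)\mathcal E(x),\qquad v_y=\mathbb E\big[\phi_R(X)\mathbf 1\{X_\pi=y\}\big].$$
The vector $w_y$ is the mean of $\mathcal E(X_r)$ under row $y$, and $\langle w_y,w_{y'}\rangle=\langle g_y,g_{y'}\rangle/m$. By the local Markov property, $\mathbb E\phi_{R\cup\{r\}}(X)=\sum_yw_y\otimes v_y$. Hence
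$$T(R\cup\{r\})=\frac1m\sum_{y,y'}A_{yy'}\langle g_y,g_{y'}\rangle,\qquad A_{yy'}=\langle v_y,v_{y'}\rangle .$$
The matrix $A$ is fixed and positive semidefinite.

**Concentration.** We claim that, with the stated probability,
$$\tfrac\kappa2\,\mathrm{tr}A\le T(R\cup\{r\})\le K\,\mathrm{tr}A. \tag{5}$$
The case $A=0$ is trivial, so by scaling assume $\mathrm{tr}A=1$. Then $\|A\|\le1$. Assumption 2 gives $\kappa\le\|g_y\|^2/m\le K-1$, so the diagonal terms sum to a number in $[\kappa,K-1]$.

Let $Z$ be the sum of the off-diagonal terms. For a uniformly random subset $Y$ of the rows,
$$Z=\mathbb E_Y\,\frac4m\sum_{y\in Y,\,y'\notin Y}A_{yy'}\langle g_y,g_{y'}\rangle .$$
Jensen's inequality and Lemma 3 give $\mathbb Ee^{\theta Z}\le\exp(4K^4\theta^2/m)$ for $|\theta|\le m/(4K^2)$. Taking $\theta=\pm\kappa m/(16K^4)$ yields
$$\Pr(|Z|\ge\kappa/2)\le2\exp\big(-\kappa^2m/(64K^4)\big),$$
which proves (5).

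**The trace.** Let $a=|R\cap\pi|$ and $b=|R\setminus\pi|$. Then
$$v_y=\phi_{R\cap\pi}(y)\otimes\sum_z\mathbb P(X_\pi=y,\,X_{R\setminus\pi}=z)\,\phi_{R\setminus\pi}(z).$$
The first factor has squared norm $(m-1)^a$. The vectors $\phi_{R\setminus\pi}(z)$ have Gram matrix $(mI-\mathbf 1\mathbf 1^\top)^{\otimes b}$, whose operator norm is $m^b$. By (2),
$$\mathrm{tr}A\le m^{a+b}\,\mathrm{Col}(\pi\cup R)\le K^{d_r+b}m^{a-d_r}\le K^{2d}m^{a-d_r}.$$
If $b=0$, then $\mathrm{tr}A=(m-1)^a\,\mathrm{Col}(\pi)\ge\frac12m^{a-d_r}$, because $m\ge2d$. Since $d_r-a=|\pi\setminus R|$, the lemma follows from (5). ∎

## Appendix D. Proof of Lemma 2

For sufficiently large absolute constants $C_0$ and $C_1$, put
$$u=C_0dL,\qquad\varepsilon=\frac{\kappa}{32K^{d+1}},\qquad\Lambda=\frac{C_1K^{2d+2}}{\varepsilon^2},\qquad N_0=\big\lceil\Lambda m^{D+k/2}\sqrt u\,\big\rceil .$$
The choice of $\Gamma$ ensures that $N\ge2N_0$ and $m\ge\max(u,\Lambda^4)$. We use two batches of $N_0$ samples and discard the rest. Each bound below fails with probability at most $Ce^{-u}$, so a union bound over all sets $S$ costs at most $\delta/2$.

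Fix $S$, and write $s=|S|$, $T=T(S)$ and $z=m^{s/2}\sqrt u/N_0$. Then
$$u/N_0\le z\le m^{-D}/\Lambda,\qquad uz^2\le m^{s-d}\,m^{-D}/\Lambda^2. \tag{6}$$

**Sets with $s\le d$.** Let $\mu=\mathbb E\phi_S(X)$, let $\hat\mu$ and $\hat\mu'$ be the two batch averages of $\phi_S$, and define $\hat T(S)=\langle\hat\mu,\hat\mu'\rangle$. Then
$$\hat T(S)-T=\langle\hat\mu-\mu,\mu\rangle+\langle\hat\mu'-\mu,\mu\rangle+\langle\hat\mu-\mu,\hat\mu'-\mu\rangle .$$
We have $\|\phi_S\|^2\le m^s$. Comparing with the uniform distribution through (1) gives $\mathbb E\phi_S\phi_S^\top\preceq K^sI$. By Bernstein's inequality, each linear term is at most
$$C\sqrt T\Big(\sqrt{K^su/N_0}+m^{s/2}u/N_0\Big)\le\frac\varepsilon2T+\frac C\varepsilon K^s(z+uz^2)$$
in absolute value.

For the last term we use the following case of an inequality of Giné, Latała and Zinn [22, Theorem 3.3]. Let $h$ be a bounded symmetric kernel with $\mathbb Eh(x,X)=0$ for all $x$. Let $b^2=\sup_x\mathbb Eh(x,X)^2$, and let $\|h\|_{\rm op}$ be its norm as an operator on $L^2(\mathbb P)$. For two independent batches of $N_0$ i.i.d. samples, with probability at least $1-Ce^{-u}$,
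$$\Big|\sum_{l,l'}h(X^{l},X'^{\,l'})\Big|\le C\Big(N_0b\sqrt u+N_0\|h\|_{\rm op}u+\sqrt{N_0}\,b\,u^{3/2}+\|h\|_\infty u^2\Big).$$
Take $h(x,x')=\langle\phi_S(x)-\mu,\phi_S(x')-\mu\rangle$. Then $b^2\le4K^sm^s$, $\|h\|_{\rm op}\le K^s$ and $\|h\|_\infty\le4m^s$. Dividing by $N_0^2$ bounds the last term by
$$CK^s\Big(z+\frac u{N_0}+\sqrt{\frac u{N_0}\,uz^2}+uz^2\Big)\le CK^s(z+uz^2).$$
By (6) and the choice of $\Lambda$,
$$|\hat T(S)-T|\le\varepsilon T+\varepsilon m^{-D}, \tag{7}$$
which implies (3).

**Sets with $s=d+1$.** Here $k=d+1$ and $D=0$. The term $uz^2$ need not be small, so we use a count that ignores multiplicities in the first batch. Let $Y$ be the set of values of $X_S$ in that batch. Let $H$ be the number of samples in the second batch with $X_S\in Y$. Put $p=(K/m)^s$ and $q=\sum_{x\in Y}\mathbb P(X_S=x)\le N_0p$. We have three bounds.

- Given $Y$, Bernstein's inequality gives $|H-N_0q|\le C(N_0\sqrt{pu}+u)$.
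- Changing one sample changes $q$ by at most $p$, so McDiarmid's inequality gives $|q-\mathbb Eq|\le p\sqrt{N_0u}$.
- Since $0\le N_0t-(1-(1-t)^{N_0})\le N_0^2t^2$ on $[0,1]$, we have $|\mathbb Eq-N_0\mathrm{Col}(S)|\le N_0^2p^2$.

Together these give
$$m^s\Big|\frac H{N_0^2}-\mathrm{Col}(S)\Big|\le C\Big(K^{s/2}z+z^2+K^s\sqrt z+K^{2s}\frac{N_0}{m^s}\Big)\le\varepsilon .$$
The last step uses $z\le1/\Lambda$ and $N_0/m^s\le2\Lambda/\sqrt m\le2/\Lambda$, which holds because $s\ge2$ and $u\le m$. Following (2), define
$$\hat T(S)=m^sH/N_0^2-1-\sum_{\emptyset\ne S'\subsetneq S}\hat T(S').$$
By (2) and (7), its error is at most $\varepsilon(K^s+2^s)\le\kappa/16$.

**Running time.** For $s\le d$, we have $\hat T(S)=N_0^{-2}\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}m^{|S'|}a(S')$, where $a(S')$ counts the pairs of samples from different batches that agree on $S'$. Radix sort finds each $a(S')$ and each $H$ in time $O(k(N_0+m))$. There are $O(n^k)$ sets, and $N_0\ge\max(m,2^k)$. ∎

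## Appendix E. Proof of Theorem 1

The choice of $\Gamma$ gives $m>20K^{2d+1}/\kappa$. It also ensures that, with probability at least $1-\delta/2$, the conclusions of Lemma 1 hold for all of the $O(n^{d+1})$ pairs $(r,R)$. Exact values satisfy (3), and the estimates satisfy it with probability at least $1-\delta/2$. We show that these events imply correctness.

**Levels.** Let $R$ consist of at most $k-1$ non-descendants of $r$. If $t\le D$ and $t<|\pi_r\setminus R|$, then
$$\hat T(R\cup\{r\})\le\tfrac54K^{2d+1}m^{-t-1}+\tfrac\kappa{16}m^{-t}<\tfrac\kappa8m^{-t}.$$
If $R\subseteq\pi_r$ and $t=|\pi_r\setminus R|\le D$, then
$$\hat T(R\cup\{r\})\ge\tfrac34\cdot\tfrac\kappa4m^{-t}-\tfrac\kappa{16}m^{-t}=\tfrac\kappa8m^{-t}.$$
Therefore
$$|R|+\ell(R\cup\{r\})\ge|R\cup\pi_r|,\quad\text{with equality if }R\subseteq\pi_r\text{ and }|\pi_r\setminus R|\le D. \tag{8}$$

**Every output is correct.** Assume inductively that $U$ is ancestral, and let $r\notin U$. Then $U$ contains no descendant of $r$, so (8) applies to every set examined for $r$.

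Suppose that $\hat d_r<\infty$. Some examined $R$ has $\ell(R\cup\{r\})\le D$, so $|\pi_r\setminus R|\le D$. By (8), the set $R\cap\pi_r$ attains the value $d_r$, no set attains less, and only subsets of $\pi_r$ attain $d_r$. Thus $\hat d_r=d_r$ and $\hat\pi_r\subseteq\pi_r\cap U$. If $r$ is accepted, then $|\hat\pi_r|=d_r$, so $\hat\pi_r=\pi_r\subseteq U$. The set $U\cup\{r\}$ is again ancestral.

**The algorithm does not stop early.** Suppose that $r\notin U$ and $\pi_r\subseteq U$. Every $R\subseteq\pi_r$ of size $\min(k-1,d_r)$ has $|\pi_r\setminus R|\le D$, so it is a minimizer by (8). These sets cover $\pi_r$ because $k\ge2$. Hence $r$ passes the test in step 2.

The final set $U$ is therefore the largest ancestral set of observed nodes, and all its parent sets are correct. This proves the three statements. ∎

## Appendix F. Proof of Theorem 2

Let $\nu_J$ be the joint law of the roots in $J$. Let $\mathcal L_B$ be the likelihood ratio of the data with respect to $Q$, given $B$ and averaged over the permutations. For $J\subseteq B$ with $a=|J|\le k-1$, let $\mathcal L_{B,J}$ be its conditional expectation under $Q$ given the columns in $J\cup\{n\}$.

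**A second moment bound.** For a fixed table $g$, one sample of these columns has likelihood ratio $1+\bar g_{x_J}(x_n)$, where $\bar g_z=\sum_w\nu_{B\setminus J}(w)\,g_{(z,w)}$. With an independent copy $g'$ of the table,
$$\mathbb E_Q\mathcal L_{B,J}^2=\mathbb E_{g,g'}\Big(1+\frac1m\sum_z\nu_J(z)\langle\bar g_z,\bar g'_z\rangle\Big)^N\le\mathbb E_{g,g'}\exp\Big(\sum_{y,y'}M_{yy'}\langle g_y,g'_{y'}\rangle\Big),$$
where $M=\frac Nm\,\mathrm{diag}(\nu_J)\otimes\nu_{B\setminus J}\nu_{B\setminus J}^\top$. The inequality is valid because the base of the power is the expectation of a product of likelihood ratios, and so is nonnegative. By (1),
$$\|M\|_{\rm op}\le NK^dm^{-d-1},\qquad\|M\|^2\le N^2K^{2d}m^{a-2d-2}.$$
The bound on $N$ gives $K^2\|M\|_{\rm op}\le m^{-k/2}\sqrt{\log n}\le1$. Lemma 3 now yields
$$\mathbb E_Q\mathcal L_{B,J}^2\le\exp\big(\tfrac14m^{a+1-k}\log n\big)\le n^{1/4}. \tag{9}$$

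**First statement.** When $k=d+1$ we may take $J=B$, and $\mathcal L_{B,B}=\mathcal L_B$. By Cauchy–Schwarz and Jensen's inequality, an estimator $\hat B$ succeeds with probability
$$\mathbb E_B\mathbb E_Q\big[\mathcal L_B\mathbf 1\{\hat B=B\}\big]\le n^{1/8}\,\mathbb E_B\,Q(\hat B=B)^{1/2}\le n^{1/8}\binom{n-1}d^{-1/2}\le\frac{n^{1/8}}{\sqrt{n-1}} .$$

**Second statement.** The columns are independent under $Q$. Every function of the data thus has an orthogonal Hoeffding decomposition $f=\sum_Sf^{=S}$ over sets of columns, and $F^{=S}=0$ for $|S|>k$. With $\mathcal L=\mathbb E_B\mathcal L_B$, Cauchy–Schwarz gives
$$(\mathbb E_PF-\mathbb E_QF)^2\le\mathrm{Var}_QF\cdot\sum_{1\le|S|\le k}\|\mathcal L^{=S}\|_{L^2(Q)}^2 .$$
The function $\mathcal L_B$ depends only on the columns in $B\cup\{n\}$, and integrating out column $n$ gives 1. Its nonconstant components therefore have $S=J\cup\{n\}$ with $J\subseteq B$, and squared norm at most $\mathbb E_Q\mathcal L_{B,J}^2-1$.

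By (9) and the triangle inequality, the set $S=\{n\}$ contributes at most $e^{(\log n)/(4m)}-1\le(\log n)/(2m)$. Likewise, a nonempty $J$ contributes at most $n^{1/4}\Pr(J\subseteq B)^2$. For $|J|=a$, we have $\Pr(J\subseteq B)\le(d/(n-1))^a$, and these probabilities sum to $\binom da$. Hence
$$\sum_{J\ne\emptyset}\Pr(J\subseteq B)^2\le\Big(1+\frac d{n-1}\Big)^d-1\le\frac{2d^2}{n-1}. \qquad∎$$

## Appendix G. Proof of Proposition 1

Consider one edge. Let $(p_{xy})$ be its joint table, and let $q_x$ be the marginal of the parent. Changing variables from $q$ and the $m$ conditional rows shows that $p$ has density
$$((m-1)!)^{m+1}\prod_xq_x^{-(m-1)}\ge((m-1)!)^{m+1}m^{m(m-1)}$$
on a simplex of volume $1/(m^2-1)!$. The inequality is AM–GM, and it holds for both orientations.

The multinomial theorem gives $(m^2)!\le(m!)^mm^{m^2}$. It follows that the minimum of the two densities has integral at least $m^{-2m}$. The Bayes error for one edge is thus at least $m^{-2m}/2$. The $n/2$ edges are independent, so the best success probability is at most $(1-m^{-2m}/2)^{n/2}\le\exp(-nm^{-2m}/4)$. ∎

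## Appendix H. Proof of Proposition 2

Implicit constants here depend on $G$, $K$ and $\kappa$, but not on $m$ or $\lambda$. We work on the event that (5), and hence the conclusions of Lemma 1, hold for all pairs $(r,R)$ with $|R|\le1$.

Let $\Sigma_{ij}=\mathrm{Cov}(\mathcal E(X_i),\mathcal E(X_j))$. For $i\ne j$, the norm $\|\Sigma_{ij}\|$ differs from $T(\{i,j\})^{1/2}$ by at most $(T(\{i\})T(\{j\}))^{1/2}$. If $j$ is a non-root and $i$ is a non-descendant of $j$, Lemma 1 gives
$$\|\Sigma_{ij}\|=\begin{cases}\Theta(m^{(1-d_j)/2})&\text{if }i\in\pi_j,\\ O(m^{-d_j/2})&\text{otherwise.}\end{cases} \tag{10}$$
Distinct roots have $\Sigma_{ij}=0$. Up to symmetry, these cases cover all pairs.

Let $d_0\ge2$ be the least in-degree of a non-root, and put $\beta=m^{(1-d_0)/2}$. All off-diagonal blocks are $O(\beta)$, and $\beta\to0$. The lower bound on the table entries gives $\Sigma_{ii}\succeq I/K$. Thus $\Sigma\succeq I/(2K)$ for large $m$, and (4) has a unique solution. Comparing it with $W=0$ shows that $\|W\|=O(\beta)$.

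By optimality in block $i$, node $i$ is selected if and only if
$$\lambda<\Big\|\Sigma_{ir}-\sum_{j\ne i,r}\Sigma_{ij}W_j\Big\|=\|\Sigma_{ir}\|+O(\beta^2). \tag{11}$$

**First statement.** Here $\beta^2=m^{1-d}\le m^{-d/2}$. By (10), the right side of (11) is $\Theta(m^{1/2-d/2})$ for neighbors of $r$ and $O(m^{-d/2})$ for all other nodes. The given $\lambda$ separates these two orders.

**Second statement.** Here $\beta^2=m^{-2}$ and $\|\Sigma_{10,4}\|=O(m^{-2})$. Selecting node 10 therefore forces $\lambda=O(m^{-2})$.

Apply (5) with $r=4$ and $R=\{5\}$. Since $\pi_4=\pi_5$,
$$\mathrm{tr}A=\sum_y\mathbb P(X_{\pi_4}=y)^2\,\|g_{5,y}\|^2/m\ge\kappa m^{-3}.$$
Thus $T(\{4,5\})=\Omega(m^{-3})$, while $T(\{4\})T(\{5\})=O(m^{-6})$. It follows that $\|\Sigma_{5,4}\|=\Omega(m^{-3/2})$, and (11) selects node 5. ∎
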